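# Sharp iteration and tracking bounds for one-step Sequential Quadratic Programming in generic Nonlinear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—An inexpensive form of Sequential Quadratic Programming (SQP) takes a single projected gradient step on each Quadratic Program (QP). Its use in Model Predictive Control (MPC) calls for an iteration bound that holds for all states and warm starts, including states at which local minimizers merge or vanish. We determine the order of this bound for generic problems with $p$ states.

We assume $C^2$ definable (for example, analytic) data and feasible QPs, with bounded states, iterates and multipliers. The method uses a line search and bounded, uniformly positive definite Hessian approximations. After almost every polynomial perturbation of the cost, of a specified form, only $O(\varepsilon^{-p/(p+1)})$ iterates have a KKT residual above $\varepsilon$. If the constraints do not depend on the state, and the state moves by at most $h$ per iteration, the long-run mean residual is $O(h^{(p+1)/(2p+1)})$. No second-order condition is needed. The constants depend on the problem, but the exponents depend on $p$ alone.

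For a class of invertible control-affine plants, it suffices to perturb the terminal cost by terms of order four and higher. For every $p$ and every horizon $N\ge2$, we give an MPC problem on which suitable state sequences attain both orders, even if each QP is solved exactly.

## I. INTRODUCTION

A predictive controller must finish its computation on time, whatever state it measures. For linear MPC with input constraints, the number of gradient iterations can be bounded in advance [1]. Nonlinear dynamics make this much harder. As the state varies, local minimizers can appear and disappear, and the second-order conditions behind local convergence rates then fail.

Torrisi, Grammatico, Smith and Morari [2], [3] proposed to replace the solution of each QP in SQP by one projected gradient step. They proved global convergence without a rate, and linear convergence near a nondegenerate minimizer. They also reported short average and worst-case computing times on an inverted pendulum. This leaves two questions. How many iterations are needed in the worst case over all states? Would solving the QPs reduce the order of that number?

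General theory gives $O(\varepsilon^{-2})$ iterations for a residual $\varepsilon$ [4]. For the gradient method on a fixed definable function, this improves to $o(\varepsilon^{-1})$ [5]. Asymptotic rates for SQP follow from the Kurdyka–Łojasiewicz (KL) inequality [6]. They are not uniform in the state, and the general bounds on the KL exponent deteriorate exponentially with the number of variables [7].

When the state moves by $h$ per iteration, real-time schemes have tracking error $O(h)$ near a regular branch of solutions [8], [9], [10]. Without regularity, the usual descent argument gives a mean residual $O(h^{1/2})$; see [11] for a recent treatment of stationarity under time variation.

In this paper, we answer both questions for generic costs, under the assumptions of Section II: $C^2$ definable data, feasible QPs, bounded states, iterates and multipliers, bounded and uniformly positive definite Hessian approximations, and a line search. The number of iterates with residual above $\varepsilon$ is at most

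$$C\,\varepsilon^{-p/(p+1)}\,(1+V/\varepsilon).$$

Here $p$ is the state dimension and $V$ is the distance that the state travels during the run. For $V>0$, the constraints must not depend on the state. The constant $C$ depends on the problem, including its horizon. We give examples on which the bound is attained by a cold gradient step, a warm-started step and the exact QP solution alike. Thus solving the QPs does not improve the worst-case order.

Generic optimality conditions are known for single problems [12], [13] and for one-parameter families [14]. The closest work that we know for several parameters is Nekhoroshev's [15], which bounds the codimension of the jets whose gradient can stay small along a curve. It concerns smooth unconstrained functions with arbitrary Taylor coefficients, whereas in MPC the plant and the constraints are given. For $p=1$, our exponents $1/2$ and $2/3$ are those of slow passage through a fold [16].

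Our proof has two main steps. The first is a volume estimate, obtained by varying the cost while the worst state stays fixed. It needs no classification of singularities. The second is a modified merit function that is almost insensitive to the motion of the state.

Section II describes the methods, and Section III proves the upper bounds. Section IV treats nonlinear MPC. Section V gives the matching example, and Section VI concludes.

## II. ONE-STEP SEQUENTIAL QUADRATIC PROGRAMMING FOR PARAMETRIC OPTIMIZATION PROBLEMS

Let $\Theta\subset\mathbb R^p$, $p\ge1$, and $Z\subset\mathbb R^n$ be compact boxes. For $\theta\in\Theta$, consider

$$\min_{z}\ J(\theta,z)\quad\text{s.t.}\quad g(\theta,z)\le0. \tag{1}$$

Gradients of $J$ and $g$ are taken with respect to $z$. The following assumption holds throughout.

**A1.** On a neighborhood of $\Theta\times Z$, the functions $J$ and $g$ are $C^2$ and definable in an o-minimal structure on the real field [17].

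Semialgebraic $C^2$ functions satisfy A1, and so do real-analytic functions. We write

$$\gamma:=1/(p+1).$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. From one gradient step to the exact solution of the QP

At iteration $i$, the solver holds $z=z^{(i)}$ and reads a parameter $\theta=\theta^{(i)}\in\Theta$. A constant sequence $\theta^{(i)}$ corresponds to solving one problem. With all functions evaluated at $(\theta,z)$, the QP is

$$\min_{d\in\mathcal F}\ q(d):=\tfrac12d^\top Hd+\nabla J^\top d,\qquad \mathcal F:=\{d: g+\nabla g^\top d\le0\}.$$

One gradient step of size $\alpha$ from the origin gives

$$d_0:=\Pi_{\mathcal F}(-\alpha\nabla J),\qquad \chi_i:=\|d_0\|/\alpha.$$

For some multiplier $\mu$,

$$\nabla J+\nabla g\,\mu=-d_0/\alpha,\qquad 0\le\mu\perp g+\nabla g^\top d_0\le0. \tag{2}$$

Hence $\chi_i$ is a KKT residual. It equals the norm of the Lagrangian gradient. For bounded $\mu$, the feasibility and complementarity errors are $O(\chi_i)$.

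For the line search we use the $\ell_1$ merit function [18] in place of the augmented Lagrangian of [2]. The merit function and its predicted decrease are

$$\Phi_\theta(z):=J(\theta,z)+\rho\|g(\theta,z)_+\|_1,\qquad \Delta(d):=\rho\|g_+\|_1-q(d).$$

Fix $\alpha,\beta,\rho>0$, $\sigma\in(0,1)$ and $\eta$ with $0<\eta\le\alpha\beta\le1$.

> **Algorithm 1** SQP with inexact QP solutions.
>
> For $i=0,1,\dots$
>
> 1. Read $\theta=\theta^{(i)}$ and choose a symmetric matrix $H=H^{(i)}$.
> 2. Choose $d^{(i)}\in\mathcal F$ with $\Delta(d^{(i)})\ge\eta\Delta(d_0)$.
> 3. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\Phi_\theta(z^{(i)}+td^{(i)})\le\Phi_\theta(z^{(i)})-\sigma t\Delta(d^{(i)})$.
> 4. Set $z^{(i+1)}=z^{(i)}+td^{(i)}$.

A *run* is a finite or infinite execution of Algorithm 1 in which the following hold at each iteration.

**B1.** $\beta I\preceq H^{(i)}\preceq\alpha^{-1}I$.

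**C1.** The points $z^{(i)}$ and $z^{(i)}+d^{(i)}$ lie in $Z$.

**C2.** The QP is feasible, and (2) holds with $\|\mu\|_\infty\le\rho$.

By compactness, C2 holds for large $\rho$ if the linearized constraints are strictly feasible throughout $\Theta\times Z$. Both C1 and C2 are automatic in Section IV.

From (2), B1 and C2 we obtain $\Delta(d_0)\ge\|d_0\|^2/(2\alpha)\ge0$. Step 2 therefore allows both $d_0$ and the exact QP solution $d^*$. It also allows the warm-started step

$$d=\Pi_{\mathcal F}\big(v-\alpha(Hv+\nabla J)\big),\qquad v\in\mathcal F,\quad\Delta(v)\ge0. \tag{3}$$

Indeed, this $d$ minimizes over $\mathcal F$ the majorant $q(y)+\frac12(y-v)^\top(\alpha^{-1}I-H)(y-v)$ of $q(y)$. Evaluating the majorant at $y=v+\alpha\beta(d^*-v)$ gives $q(d)\le(1-\alpha\beta)q(v)+\alpha\beta q(d^*)$. Thus $\Delta(d)\ge\alpha\beta\Delta(d^*)$. Further steps that decrease $q$ on $\mathcal F$ are allowed as well.

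For a run, define

$$T(\varepsilon):=\#\{i:\chi_i>\varepsilon\},\qquad V:=\sum_i\|\theta^{(i+1)}-\theta^{(i)}\|.$$

Note that $T(\varepsilon)$ counts all inaccurate iterates, including those after the first accurate one.

### B. Generic costs and nearly critical sets

For $z\in Z$, let $\partial\Phi_\theta(z)$ be the set of vectors $v$ such that

$$\Phi_\theta(y)\ge\Phi_\theta(z)+v^\top(y-z)+o(\|y-z\|)\quad\text{as }y\to z\text{ in }Z. \tag{4}$$

The nearly critical sets are

$$K_\theta(\delta):=\{z\in Z:\ \|v\|\le\delta\text{ for some }v\in\partial\Phi_\theta(z)\}.$$

We call problem (1) *thin* if there is a constant $C$ such that every connected component of $K_\theta(\delta)$ has diameter at most $C\delta^\gamma$, for all $\theta\in\Theta$ and $\delta>0$.

We consider costs $J+\pi_a$, where

$$\pi_a(\theta,z):=w(\theta,z)\sum_{j}\sum_{k=0}^{p+1}a_{jk}\,\phi_j(\theta,z)^k. \tag{5}$$

The weight $w\ge0$ and the finitely many functions $\phi_j$ satisfy A1 in the same structure. The coefficient vector $a$ ranges over a compact cube $A$ centered at the origin. We write $\Phi_{\theta,a}$ and $K_{\theta,a}$ for the perturbed objects.

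The basic choice is the *separable perturbation*, with $w=1$ and $\phi_j=[z]_j$, the $j$th coordinate of $z$. A different choice is made in Section IV.

## III. PROOF OF THE ITERATION AND TRACKING BOUNDS

The main results are as follows.

**Theorem 3.1:** Fix $J$, $g$, $\Theta$, $Z$ and $\rho$, and use the separable perturbation. For all $a\in A$ outside a closed null set, the problem with cost $J+\pi_a$ is thin. $\square$

**Theorem 3.2:** Let (1) be thin. Consider runs of Algorithm 1 in which either $\theta^{(i)}$ is constant or $g$ does not depend on $\theta$. There is a constant $C$, independent of the run, such that the following hold.

(i) For all $\varepsilon\in(0,1]$,

$$T(\varepsilon)\le C\,\varepsilon^{-p/(p+1)}\,(1+V/\varepsilon). \tag{6}$$

(ii) If $\|\theta^{(i+1)}-\theta^{(i)}\|\le h\le1$ for all $i$, then the first $I$ iterates satisfy

$$\frac1I\sum_{i<I}\chi_i\le C\Big(\frac1I+h^{(p+1)/(2p+1)}\Big). \tag{7}$$

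$\square$

### A. Facts on definable sets

Sets described by first-order formulas in definable data are definable. In particular, the sets $K_{\theta,a}(\delta)$ form a definable family. We use the following standard consequences of cell decomposition, definable choice and definable triviality [17].

**F1.** The members of a definable family have a uniformly bounded number of connected components. Lying in the same component is a definable relation. Two such points are joined, within the component, by a continuous path taken from a single definable family.

**F2.** A definable family of nonempty sets has a definable selection.

**F3.** A definable map is $C^1$ on an open set that contains almost all of its domain. A definable null set has null closure.

**F4.** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals. On each interval, the function is $C^1$ and monotone.

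Apply F4 along lines parallel to the axes. For every member $F$ of a definable family of functions on subsets of $A$, this gives

$$\int_{\operatorname{dom}F}\|\nabla F(a)\|\,da\le C\sup|F|. \tag{8}$$

We also need a chain rule. Suppose that a curve $z(s)\in Z$ and the function $\Phi_\theta(z(s))$ are both differentiable at $s_0$. Using (4) on both sides of $s_0$ yields

$$\tfrac{d}{ds}\Phi_\theta(z(s))\big|_{s_0}=v^\top\dot z(s_0)\quad\text{for all }v\in\partial\Phi_\theta(z(s_0)). \tag{9}$$

The next lemma is the usual path argument from quantitative Sard theory [19].

**Lemma 3.3:** On a connected component $\Gamma$ of $K_{\theta,a}(\delta)$, the function $\Phi_{\theta,a}$ varies by at most $C\delta\operatorname{diam}\Gamma$. The constant is independent of $\theta$, $a$ and $\delta$.

*Proof:* Join two points of $\Gamma$ by a path from F1. By F4, each coordinate of the path has a bounded number of monotone pieces. Its length is therefore at most $C\operatorname{diam}\Gamma$. Along the path, $\Phi_{\theta,a}$ is continuous and piecewise $C^1$. Integrate (9). $\blacksquare$

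### B. Generic problems are thin

Fix an index $j$ in (5) and a number $w_0>0$. For $\delta>0$ and $r\in(0,1]$, let $\mathcal B(\delta,r)$ be the set of $a\in A$ with the following property. For some $\theta\in\Theta$, one component of $K_{\theta,a}(\delta)$ contains points $y_0,\dots,y_{p+1}$ with

$$w(\theta,y_k)\ge w_0,\qquad|\phi_j(\theta,y_k)-\phi_j(\theta,y_l)|\ge r\quad(k\ne l).$$

**Lemma 3.4:** There is a constant $C$, independent of $\delta$ and $r$, such that

$$\operatorname{vol}\mathcal B(\delta,r)\le C\,\delta/r^{p+1}.$$

*Proof:* By F2, choose $\theta(a)$ and $y_k(a)$ definably in $(a,\delta,r)$. Set $F_k(a):=\Phi_{\theta(a),a}(y_k(a))$. Lemma 3.3 gives $|F_k-F_0|\le C\delta$, and the $y_k$ are bounded. Define

$$W(a):=\sum_{k=0}^{p+1}\Big(\|\nabla(F_k-F_0)(a)\|+\delta\|Dy_k(a)\|\Big).$$

By (8),

$$\int_{\mathcal B(\delta,r)}W\,da\le C\delta.$$

It remains to prove that $W\ge c\,r^{p+1}$ almost everywhere on $\mathcal B(\delta,r)$.

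Let $E_j$ be the coordinate subspace of the $p+2$ coefficients $a_{j0},\dots,a_{j,p+1}$. We identify $b\in E_j$ with the polynomial $b(t)=\sum_kb_kt^k$.

By F3, almost every $a\in\mathcal B(\delta,r)$ has a neighborhood in $\mathcal B(\delta,r)$ on which $\theta$, $y_k$ and $F_k$ are $C^1$ and $D\theta|_{E_j}$ has constant rank. Fix such an $a$, and put $t_k:=\phi_j(\theta(a),y_k(a))$.

The rank is at most $p$. Hence, near $a$, the level set of $\theta$ in $a+E_j$ is a $C^1$ manifold of dimension at least two. It has a unit tangent vector $b$ with $b(t_0)=0$. Let $a(s)$ be a $C^1$ curve in this manifold with $a(0)=a$ and $\dot a(0)=b$.

The parameter $\theta$ is constant along the curve, and $\pi_a$ is linear in $a$. Therefore

$$F_k(a(s))=\Phi_{\theta,a}\big(y_k(a(s))\big)+\pi_{a(s)-a}\big(\theta,y_k(a(s))\big).$$

The left side and the last term are differentiable at $s=0$, so the middle term is too. Choose $v_k\in\partial\Phi_{\theta,a}(y_k)$ with $\|v_k\|\le\delta$. By (9),

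$$\nabla F_k^\top b=v_k^\top Dy_k\,b+w(\theta,y_k)\,b(t_k).$$

Subtract the identity for $k=0$ and use $b(t_0)=0$. This gives $w_0|b(t_k)|\le W(a)$ for all $k$.

The $p+2$ nodes $t_k$ are bounded and $r$-separated, and $b$ has degree at most $p+1$. Lagrange interpolation now yields

$$1=\|b\|\le C\,r^{-(p+1)}\max_k|b(t_k)|\le C\,r^{-(p+1)}W(a).\qquad\blacksquare$$

**Lemma 3.5:** For almost every $a\in A$ and every $w_0>0$, there is a constant $C$ with the following property. For all $\theta$ and $\delta>0$, each $\phi_j$ varies by at most $C\delta^\gamma$ on every connected subset of $K_{\theta,a}(\delta)\cap\{w\ge w_0\}$.

*Proof:* Fix $j$ and $w_0$. Let $r(a,\delta)$ be the supremum of the $r\in(0,1]$ with $a\in\mathcal B(\delta,r)$, or zero if there is none. By F4, the ratio $r(a,\delta)^{p+1}/\delta$ has a limit in $[0,\infty]$ as $\delta\downarrow0$.

If the limit is infinite, then for every $M>0$ we have $a\in\mathcal B(\delta,(M\delta)^\gamma)$ for all small $\delta$. By Lemma 3.4 and Fatou's lemma, the set of such $a$ has volume at most $C/M$. It is therefore null.

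For every other $a$, we have $r(a,\delta)\le C\delta^\gamma$ for all $\delta>0$. The image under $\phi_j$ of a connected set as in the statement is an interval, of bounded length $l$. Equally spaced points in this interval show that $\min\{1,l/(p+1)\}\le r(a,\delta)$. Hence $l\le C\delta^\gamma$.

Finally, take the union of the null sets over $j$ and $w_0=1,\frac12,\frac13,\dots$ $\blacksquare$

*Proof of Theorem 3.1:* Lemma 3.5, with $w=1$ and $\phi_j=[z]_j$, gives thinness for almost every $a$. The set of $a$ for which thinness fails is definable. By F3, its closure is null. $\blacksquare$

### C. Counting the iterations

We first relate one iteration to the nearly critical sets. The passage from a small model decrease to a nearby, nearly critical point follows the idea of [20].

**Lemma 3.6:** At iteration $i$ of any run, with $\theta=\theta^{(i)}$, there are $\delta_i\in[0,C]$ and $\hat z^{(i)}\in K_\theta(\delta_i)$ such that

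$$\Phi_\theta(z^{(i+1)})\le\Phi_\theta(z^{(i)})-c\,\delta_i^2, \tag{10}$$

$$\chi_i+\|z^{(i+1)}-z^{(i)}\|+\|\hat z^{(i)}-z^{(i)}\|\le C\delta_i, \tag{11}$$

$$|\Phi_\theta(\hat z^{(i)})-\Phi_\theta(z^{(i)})|\le C\delta_i^2. \tag{12}$$

If $z^{(i)}$ is feasible and $d_0=-\alpha\nabla J$, then $\delta_i$ is a fixed positive multiple of $\chi_i$.

*Proof:* Drop the indices and define the convex function

$$\ell(d):=J+\nabla J^\top d+\rho\|(g+\nabla g^\top d)_+\|_1.$$

By A1, there is $L>0$ with $|\Phi(y)-\ell(y-z)|\le\frac L2\|y-z\|^2$ for all $y\in Z$. By (2) and C2, the step $d_0$ minimizes $\ell(d)+\|d\|^2/(2\alpha)$ over $\mathbb R^n$. Set

$$D:=\max_{d}\Big\{\ell(0)-\ell(d)-\frac{\|d\|^2}{2\alpha}\Big\}.$$

Then $D\le C$, because $\ell$ is uniformly Lipschitz. Strong convexity gives $D\ge\|d_0\|^2/(2\alpha)$, and B1 gives $\Delta(d_0)\ge D$.

The direction $d$ of Step 2 thus satisfies $\Delta(d)\ge\eta D$ and

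$$\ell(0)-\ell(d)\ge\Delta(d)+\tfrac\beta2\|d\|^2.$$

Insert $\frac{\alpha\beta}{2}d$ in the definition of $D$ and use the convexity of $\ell$. This gives $\|d\|^2\le8D/(\alpha\beta^2)$. Convexity also gives, for $t\le\min\{1,\beta/L\}$,

$$\Phi(z+td)\le\Phi(z)-t\Delta(d)-\tfrac t2(\beta-Lt)\|d\|^2\le\Phi(z)-t\Delta(d).$$

The accepted step size is therefore at least $\min\{1,\beta/(2L)\}$, and $\Phi$ decreases by at least $cD$.

Let $L':=1+L/2+1/(2\alpha)$, and let $\hat z$ minimize $\Phi(y)+L'\|y-z\|^2$ over $Z$. With $e:=\|\hat z-z\|$,

$$\Phi(z)-D-(L'-1)e^2\le\Phi(\hat z)\le\Phi(z)-L'e^2.$$

Hence $e^2\le D$ and $|\Phi(\hat z)-\Phi(z)|\le L'D$. Moreover, $2L'(z-\hat z)\in\partial\Phi(\hat z)$. The choice $\delta_i:=2L'\sqrt D$ proves (10)–(12). In the last case of the statement, $D=\alpha\chi_i^2/2$. $\blacksquare$

*Proof of Theorem 3.2:* (i) By (11), after rescaling $\varepsilon$, it suffices to count the indices with $\delta_i>\varepsilon$. Split the run greedily into blocks of consecutive indices within which the parameter travels at most $\varepsilon$. There are at most $1+V/\varepsilon$ blocks. We show that each contributes at most $C\varepsilon^{\gamma-1}$.

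Fix a block. Write $\bar\Phi$ and $\bar K$ for the objects at its first parameter, and put $E_i:=\Phi_{\theta^{(i)}}-\bar\Phi$. The penalty terms cancel in $E_i$. Hence $E_i$ is $C^2$, and on $Z$

$$\|\nabla E_i\|\le C\varepsilon,\qquad\|\nabla E_{i+1}-\nabla E_i\|\le C\|\theta^{(i+1)}-\theta^{(i)}\|. \tag{13}$$

In particular,

$$\hat z^{(i)}\in\bar K(\delta_i+C\varepsilon). \tag{14}$$

*Step 1: collapsing the nearly critical set.* Call iteration $i$ short if $\delta_i\le\kappa\varepsilon$, where the constant $\kappa$ is fixed in Step 2. By (11) and (14), the segments $[z^{(i)},z^{(i+1)}]$ of all short iterations lie within distance $C\varepsilon$ of $\bar K(C\varepsilon)$.

Let $U_j\subset\mathbb R$ be the projection of this neighborhood on the $j$th axis. By thinness and F1, its measure satisfies $|U_j|\le C\varepsilon^\gamma$. With $l_j$ the lower end of the $j$th side of $Z$, define

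$$[\omega(z)]_j:=l_j+\big|\,[l_j,[z]_j]\setminus U_j\,\big|.$$

The map $\omega:Z\to Z$ is 1-Lipschitz and satisfies $\|\omega(z)-z\|\le C\varepsilon^\gamma$. At each short iteration, $\omega(z^{(i+1)})=\omega(z^{(i)})$.

*Step 2: a modified merit function.* Define

$$\Psi_i:=\Phi_{\theta^{(i)}}-E_i\circ\omega=\bar\Phi+E_i-E_i\circ\omega.$$

A short iteration leaves $E_i\circ\omega$ unchanged. Any other iteration changes it by at most $C\varepsilon\delta_i\le C\delta_i^2/\kappa$, where $C$ comes from (11) and (13) and does not depend on $\kappa$. For $\kappa$ large, (10) then gives

$$\Psi_i(z^{(i+1)})\le\Psi_i(z^{(i)})-c\delta_i^2$$

in both cases.

The second expression for $\Psi_i$, together with (13), gives

$$|\Psi_i-\bar\Phi|\le C\varepsilon^{1+\gamma},\qquad|\Psi_{i+1}-\Psi_i|\le C\varepsilon^\gamma\|\theta^{(i+1)}-\theta^{(i)}\|. \tag{15}$$

Within the block, the numbers $\psi_i:=\Psi_i(z^{(i)})$ therefore satisfy

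$$\psi_{i+1}\le\psi_i-c\delta_i^2+C\varepsilon^\gamma\|\theta^{(i+1)}-\theta^{(i)}\|. \tag{16}$$

*Step 3: counting at each scale.* Let $\delta\in\{2\varepsilon,4\varepsilon,\dots\}$, and consider the indices with $\delta/2<\delta_i\le\delta$. Only bounded values of $\delta$ occur. For these indices, (11)–(15) give

$$|\psi_i-\bar\Phi(\hat z^{(i)})|\le C\delta^{1+\gamma},\qquad\hat z^{(i)}\in\bar K(C\delta).$$

By F1, thinness and Lemma 3.3, the corresponding $\psi_i$ lie in a bounded number of intervals of length $C\delta^{1+\gamma}$.

Suppose that $k$ of them lie in one interval. Summing (16) from the first to the last gives

$$c(k-1)\delta^2\le C\delta^{1+\gamma}+C\varepsilon^{1+\gamma}.$$

Hence $k\le C\delta^{\gamma-1}$. Since $\gamma<1$, the sum over all scales is at most $C\varepsilon^{\gamma-1}$. This proves (6).

(ii) Apply (6) to the first $I$ iterations, for which $V\le Ih$. The residuals are bounded, so for every $\varepsilon_0\in(0,1]$,

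$$\frac1I\sum_{i<I}\chi_i=\frac1I\int_0^CT(\varepsilon)\,d\varepsilon\le\varepsilon_0+\frac CI+Ch\,\varepsilon_0^{\gamma-1}.$$

Choose $\varepsilon_0=h^{1/(2-\gamma)}=h^{(p+1)/(2p+1)}$, or let $\varepsilon_0\downarrow0$ if $h=0$. $\blacksquare$

Without any perturbation, the proof of (i) applies with $\gamma=0$. It gives $T(\varepsilon)\le C/\varepsilon$ for a constant parameter, uniformly on $\Theta$.

Thinness also bounds the KL exponent at every parameter value, independently of $n$.

**Corollary 3.7:** Let (1) be thin and let $\theta\in\Theta$. Then $K_\theta(0)$ is finite, and near each $\bar z\in K_\theta(0)$,

$$|\Phi_\theta(z)-\Phi_\theta(\bar z)|^{(p+1)/(p+2)}\le C\operatorname{dist}\big(0,\partial\Phi_\theta(z)\big).$$

*Proof:* The set $K_\theta(0)$ has finitely many components, each of diameter zero. The function $\Phi_\theta$ is weakly convex on $Z$, so the sets $K_\theta(\delta)$ are compact and decrease to $K_\theta(0)$ as $\delta\downarrow0$.

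Take a closed ball about $\bar z$ that contains no other point of $K_\theta(0)$. Choose definably a maximizer $z(\delta)$ of $|\Phi_\theta-\Phi_\theta(\bar z)|$ over the part of $K_\theta(\delta)$ in this ball. For small $\delta$, this curve is continuous, and it tends to $\bar z$ as $\delta\downarrow0$. Thus $z(\delta)$ and $\bar z$ lie in one component of $K_\theta(\delta)$. Lemma 3.3 bounds the maximum by $C\delta^{1+\gamma}$. For $\delta$ bounded away from zero, this bound is immediate. $\blacksquare$

## IV. APPLICATION TO NONLINEAR MPC

We take the input-constrained problem studied in [2]:

$$\begin{aligned}\min_{u}\ &\sum_{k=0}^{N-1}\Big(\tfrac12x_k^\top Qx_k+\tfrac12u_k^\top Ru_k\Big)+\tfrac12x_N^\top Px_N\\ \text{s.t. }\ &x_{k+1}=f(x_k,u_k),\quad u_k\in\mathcal U_k,\quad x_0=\theta\in\Theta.\end{aligned} \tag{17}$$

Here $Q,P\succeq0$, $R\succ0$, and the $\mathcal U_k$ are compact boxes. The map $f$ is $C^2$, and its restrictions to compact boxes are definable in one o-minimal structure. Eliminating the states gives (1) with $z=u$, and $p$ is the state dimension.

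Let $Z:=\prod_k\mathcal U_k$ and start in $Z$. Then all iterates are feasible, $\Phi_\theta=J(\theta,\cdot)$ on $Z$, and C1 holds. Assumption C2 holds for $\rho\ge\max\|\nabla J\|_\infty$, and the value of $\rho$ does not affect the iteration. Gauss–Newton Hessians satisfy B1 for suitable $\alpha$ and $\beta$.

With a constant inner step size, both MPC schemes of [2] fit into Algorithm 1. The warm-started scheme is (3) with a line search added. The cold-started scheme is $d^{(i)}=d_0$. For it we may take $H=\alpha^{-1}I$ and $\beta=\alpha^{-1}\ge L$, so that the unit step is always accepted.

Theorem 3.1 applies directly, with a perturbation of the input cost. For many plants, the stage costs can be left unchanged. Consider the terminal cost

$$\tfrac12x_N^\top Px_N+\|x_N\|^4\sum_{j=1}^p\sum_{k=0}^{p+1}a_{jk}[x_N]_j^k. \tag{18}$$

The number of coefficients does not depend on the horizon, and the quadratic approximation at the origin is preserved.

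Let $X$ be a compact convex set that contains all predicted states. Let $\Lambda$ bound, over $\Theta\times Z$, the norms of the costates

$$\lambda_N=Px_N,\qquad\lambda_k=Qx_k+\partial_xf(x_k,u_k)^\top\lambda_{k+1}.$$

**D1.** $f(x,u)=f_0(x)+B(x)u$, with $f_0(0)=0$, $0\in\Theta$ and $0\in Z$.

**D2.** On $X$, the map $B$ is bounded by $\bar B$ and is $L_B$-Lipschitz. For all $x,x'\in X$ and admissible $u$, we have $\|f(x,u)-f(x',u)\|\ge m_f\|x-x'\|$, where $m_f\,\sigma_{\min}(R)>\bar BL_B\Lambda$.

Assumption D2 holds if $B$ is constant and $f_0$ is a diffeomorphism. It also holds for explicit Euler models of control-affine plants with a small enough step $T_s$, if the prediction time $NT_s$ and the set $X$ stay bounded. In that case $m_f=1-O(T_s)$, both $\bar B$ and $L_B$ are $O(T_s)$, and $\Lambda=O(1/T_s)$.

**Theorem 4.1:** Problem (17) is thin in each of the following cases:

(i) a separable perturbation of the inputs is added to the cost, with $a$ outside a closed null set;

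(ii) D1 and D2 hold, and the terminal cost is (18), with $a$ small and outside a closed null set.

In both cases, (6) and (7) hold for every feasible starting point, every sequence of states in $\Theta$, and all matrices satisfying B1. $\square$

*Proof:* Case (i) is Theorem 3.1, and the last statement is Theorem 3.2. In case (ii), the perturbation is (5) with $w=\|x_N\|^4$ and $\phi_j=[x_N]_j$. The costate $\lambda_N$ is now the gradient of (18). Take $A$ so small that D2 persists.

*Step 1: the terminal state determines nearly critical trajectories.* Let $u\in K_{\theta,a}(\delta)$ and $u'\in K_{\theta',a}(\delta)$. A tilde denotes the difference between their trajectories.

The set in (4) is the gradient of the cost plus the normal cone of $Z$. The gradient with respect to $u_k$ is $Ru_k+B(x_k)^\top\lambda_{k+1}$. Monotonicity of the normal cone of $\mathcal U_k$ gives

$$\sigma_{\min}(R)\|\tilde u_k\|\le2\delta+\bar B\|\tilde\lambda_{k+1}\|+L_B\Lambda\|\tilde x_k\|.$$

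The dynamics give

$$m_f\|\tilde x_k\|\le\|\tilde x_{k+1}\|+\bar B\|\tilde u_k\|.$$

By D2 and the costate recursion, these imply

$$\|\tilde x_k\|+\|\tilde u_k\|+\|\tilde\lambda_k\|\le C\big(\delta+\|\tilde x_{k+1}\|+\|\tilde\lambda_{k+1}\|\big).$$

Since $\|\tilde\lambda_N\|\le C\|\tilde x_N\|$, backward induction yields

$$\|\theta-\theta'\|+\|u-u'\|\le C\big(\delta+\|x_N-x_N'\|\big). \tag{19}$$

*Step 2: terminal states near the origin.* At $(\theta,u)=(0,0)$, the gradient of the cost vanishes, and its Hessian in $u$ is at least $\sigma_{\min}(R)I$. The cost is therefore uniformly strongly convex in $u$ on a convex neighborhood of this point.

Apply (19) with $(\theta',u')=(0,0)$. For small $w_0$ and $\delta$, each $u\in K_{\theta,a}(\delta)\cap\{w<w_0\}$ has $(\theta,u)$ in that neighborhood. By strong monotonicity, this part of $K_{\theta,a}(\delta)$ has diameter at most $C\delta$.

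*Step 3: the remaining points.* Let $a$ be as in Lemma 3.5. By that lemma and (19), for $\delta\le1$, every component of $K_{\theta,a}(\delta)\cap\{w\ge w_0\}$ has diameter at most $C\delta^\gamma$.

By F1 and Step 2, for small $\delta$ the set $K_{\theta,a}(\delta)$ is covered by a bounded number of sets of diameter $C\delta^\gamma$. Projecting on lines shows that each of its components has diameter at most $C\delta^\gamma$. For $\delta$ bounded away from zero, this is immediate. The exceptional set is definable and null, so its closure is null. $\blacksquare$

Since the state sequence is arbitrary, Theorem 4.1 covers any closed loop that remains in $\Theta$, with or without disturbances. For a physical plant, $h$ is proportional to the time between solver iterations, with the prediction model held fixed.

The cart and pendulum of [2] has analytic dynamics and $p=4$, so case (i) applies. For a generic input cost, it gives $O(\varepsilon^{-4/5})$ iterations and a long-run mean residual $O(h^{5/9})$ at every fixed horizon.

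## V. EXAMPLE: AN MPC PROBLEM THAT ATTAINS THE BOUNDS

The lower bounds hold for every choice of matrices and directions in Algorithm 1. In particular, they hold for Gauss–Newton SQP with exact QP solutions.

**Theorem 5.1:** Let $p\ge1$ and $N\ge2$. There is a problem (17) with $p$ states, one input and semialgebraic $C^2$ dynamics satisfying D1 and D2, with the following property. Take either perturbation of Theorem 4.1 with any sufficiently small $a$, and fix the constants of Algorithm 1. Then, for some $c>0$, the following hold.

(i) For all small $\varepsilon$ and all $\bar V\ge0$, there are a starting point and a state sequence with $V\le\bar V$ for which every infinite run satisfies

$$T(\varepsilon)\ge c\,\varepsilon^{-p/(p+1)}(1+\bar V/\varepsilon).$$

(ii) For all small $h$, there are a starting point and a state sequence with increments at most $h$ for which every infinite run satisfies

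$$\liminf_{I\to\infty}\frac1I\sum_{i<I}\chi_i\ge c\,h^{(p+1)/(2p+1)}.\qquad\square$$

The proof occupies the next three subsections.

### A. The plant

Take $x^+=f_0(x)+e_1u$, with $|u|\le1$, $Q=P=I$, $R=1$ and $\Theta=[-2,2]^p$.

First let $f_0(x)=x/2$. The optimal trajectory from $\bar x_0=e_1$ consists of positive multiples $\bar x_k$ of $e_1$, of strictly decreasing norm. Its inputs $\bar u_k$ lie in $(-\frac12,0)$. Completing the square in $u_1,\dots,u_{N-1}$ gives

$$J=\tfrac12\|x_0\|^2+\tfrac12u_0^2+\tfrac12\|x_1\|^2+\tfrac12f_0(x_1)^\top Sf_0(x_1)+\tfrac12\|\zeta\|^2. \tag{20}$$

Here $S\succ0$ is diagonal. The vector $\zeta\in\mathbb R^{N-1}$ is linear in $(f_0(x_1),u_1,\dots,u_{N-1})$, and it is invertible as a function of these inputs.

Write $\vartheta:=(x_0-e_1)/2$ and $x_1=\bar x_1+(y,\vartheta_2,\dots,\vartheta_p)$. Then $u_0=\bar u_0+y-\vartheta_1$. Up to a function of $\vartheta$, the first four terms of (20) equal $\frac b2y^2-\vartheta_1y$, where $b=2+S_{11}/4$.

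We now modify $f_0$ near $\bar x_1$. For $x=\bar x_1+(y,\vartheta_2,\dots,\vartheta_p)$, put

$$\Omega(x):=-\tfrac b2y^2+\frac{y^{p+2}}{p+2}+\sum_{k=2}^p\vartheta_ky^k.$$

Let $\iota$ be a compactly supported semialgebraic $C^2$ function that equals one near the origin. For small $\nu>0$, set

$$f_0(x):=\frac x2\sqrt{1+\frac{8\,\iota\big((x-\bar x_1)/\nu\big)\,\Omega(x)}{x^\top Sx}}$$

on the support of the cutoff, and $f_0(x):=x/2$ elsewhere.

Both $\Omega$ and its gradient vanish at $\bar x_1$, so the modification is $O(\nu)$ in the $C^1$ norm. For small $\nu$, its support avoids the origin and all $\bar x_k$ with $k\ne1$. Assumptions D1 and D2 then hold with $m_f=1/4$ and $L_B=0$.

Near the reference trajectory, (20) remains valid, and its fourth term has increased by $\Omega(x_1)$. Hence, up to a function of $\vartheta$,

$$J=\frac{y^{p+2}}{p+2}-\vartheta_1y+\sum_{k=2}^p\vartheta_ky^k+\tfrac12\|\zeta\|^2. \tag{21}$$

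To include the perturbation, we use the versal unfolding theorem [21, §8] in the following form. Let $F(\upsilon,y,\zeta)$ be a smooth germ with $F(0,y,\zeta)=y^{p+2}/(p+2)+\|\zeta\|^2/2$. Then a smooth $\upsilon$-dependent change of $(y,\zeta)$, equal to the identity at $\upsilon=0$, brings $F$ to the form

$$F(0,y,\zeta)+\sum_{k=0}^p\xi_k(\upsilon)y^k,$$

with smooth $\xi_k$ that vanish at $0$. Differentiation shows that $\partial_\upsilon\xi_k(0)$ is the coefficient of $y^k$ in the Taylor expansion of $\partial_\upsilon F(0,y,0)$.

Apply this to the sum of (21) and $\pi_a$, with $\upsilon=(\vartheta,a)$. The Jacobian of $(\xi_1,\dots,\xi_p)$ with respect to $\vartheta$ is invertible at $0$. For each small $a$, the implicit function theorem thus gives a smooth curve of states $\theta(\tau)$, for $\tau$ near $0$, on which $(\xi_1,\dots,\xi_p)=(-\tau,0,\dots,0)$.

Along this curve, in smooth $\tau$-dependent coordinates and up to a function of $\tau$, the perturbed cost is

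$$\varphi_\tau(y)+\tfrac12\|\zeta\|^2,\qquad\varphi_\tau(y):=\frac{y^{p+2}}{p+2}-\tau y.$$

Near the center of this chart, the inputs are interior and the gradient is small, so $d_0=-\alpha\nabla J$. By Lemma 3.6, an iteration there has length at most $C\chi_i$ and lowers the cost by at least $c\chi_i^2$. Moreover,

$$\chi\asymp|y^{p+1}-\tau|+\|\zeta\|, \tag{22}$$

where $\asymp$ denotes inequality in both directions up to constants. Below, $(y_i,\zeta_i)$ are the coordinates of the $i$th iterate, and $r>0$ is small.

### B. A constant state

Take $\tau=0$ and start at $(y,\zeta)=(2r,0)$. While $y_i\in(r,3r)$, the decrease of the cost gives $\|\zeta_i\|^2\le Cr^{p+2}$. By (22), $\chi_i\ge cr^{p+1}$ and $\chi_i=o(r)$. The next iterate therefore stays in the chart and has $y>0$.

Let $k$ be the first index with $y_k\notin(r,3r)$. It is finite, because each earlier iteration lowers the cost by at least $cr^{2p+2}$. Up to index $k$, the cost falls by at most $\varphi_0(2r)$. By the Cauchy–Schwarz inequality,

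$$r^2\le C\Big(\sum_{i<k}\chi_i\Big)^2\le Ck\sum_{i<k}\chi_i^2\le Ck\,r^{p+2}.$$

Thus $k\ge cr^{-p}$. Choose $r^{p+1}$ to be a large constant multiple of $\varepsilon$. Then

$$T(\varepsilon)\ge c\,\varepsilon^{-p/(p+1)}. \tag{23}$$

### C. A moving state

Let $s_i$ sweep back and forth between $r$ and $2r$, in $M:=\lceil\kappa r^{-p}\rceil$ equal steps per sweep. Here $\kappa$ is a large constant. Put $\tau_i:=s_i^{p+1}$ and $\theta^{(i)}:=\theta(\tau_i)$. The increments of $\tau_i$ and $\theta^{(i)}$ are at most $Cr^{p+1}/M$. Start at $(y,\zeta)=(s_0,0)$, with $s_0=r$.

For $\tau=s^{p+1}$ with $s\in[r,2r]$, define

$$G:=\varphi_\tau(y)-\varphi_\tau(s)+\tfrac12\|\zeta\|^2.$$

On the cell $\{|y-s|\le r/2,\ \|\zeta\|\le r\}$ we have $\varphi_\tau''\asymp r^p$. With (22), this gives

$$G\asymp r^p(y-s)^2+\|\zeta\|^2,\qquad c\,r^pG\le\chi^2\le CG. \tag{24}$$

At a fixed input sequence in the cell,

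$$\partial_\tau G=-(y-s)+\varphi_\tau'(y)\,\partial_\tau y+\zeta^\top\partial_\tau\zeta=O(r).$$

We claim that all iterates lie in the cell and satisfy $G_i\le C_1r^{p+2}/\kappa$, with $C_1$ independent of $\kappa$ and $r$. This holds for $i=0$. Suppose that it holds for $i$.

For large $\kappa$, (24) gives $|y_i-s_i|\le r/4$. The quantities $\|\zeta_i\|$ and $\chi_i$ are $o(r)$, as are the increments of $s$ and $\tau$. The point therefore stays in the cell during the step and the subsequent change of state. It follows that

$$G_{i+1}\le G_i-c\chi_i^2+Cr^{p+2}/M\le(1-cr^p)G_i+Cr^{2p+2}/\kappa. \tag{25}$$

This proves the claim, with $C_1$ the ratio of the last two constants.

In each sweep, $y_i$ moves by at least $r/2$, while $\tau_i$ changes by $o(r)$. The iterate thus travels at least $cr$. Together with the first inequality in (25), this gives

$$\sum_{\text{sweep}}\chi_i\ge c_1r,\qquad\sum_{\text{sweep}}\chi_i^2\le Cr^{p+2}. \tag{26}$$

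The long-run mean residual is at least $c_1r/M\ge cr^{p+1}$, and the state increments are at most $Cr^{2p+1}$. Choosing $r$ with $Cr^{2p+1}=h$ proves (ii).

For (i), choose $r^{p+1}$ to be a constant multiple of $\varepsilon$ so large that $M\varepsilon\le c_1r/2$. By (26), the residuals above $\varepsilon$ sum to at least $c_1r/2$ in each sweep. By Cauchy–Schwarz and (26), there are at least $cr^{-p}$ of them.

One sweep moves the state by at most $C\varepsilon$. If $\bar V\ge C\varepsilon$, perform $\lfloor\bar V/(C\varepsilon)\rfloor$ sweeps and then hold the state fixed. Otherwise use (23). This proves (i) and completes the proof of Theorem 5.1. $\blacksquare$

## VI. OUTLOOK AND CONCLUSION

For generic input-constrained MPC problems with $C^2$ definable dynamics and $p$ states, line-search SQP under B1 needs $O(\varepsilon^{-p/(p+1)})$ iterations, uniformly over a compact set of states and all feasible warm starts. With one iteration per measurement, its long-run mean residual is $O(h^{(p+1)/(2p+1)})$. Neither order can be improved in general, and one gradient step per QP already achieves both. Warm starts and exact QP solutions can improve the worst-case bound only by a constant factor.

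The constants are not explicit and may grow quickly with the horizon, so a numerical certificate for a given plant needs further work. The bounds concern KKT residuals, and they imply neither global optimality nor closed-loop stability. The state sequences in Theorem 5.1 are prescribed, and an undisturbed closed loop may behave better. Finally, constraints that depend on the state are covered only while the state is fixed. Whether (7) extends to them remains open.
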